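\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\bv{\mathbf{v}}
\def\bD{\mathbf{D}}
\def\bG{\mathbf{G}}
\def\bI{\mathbf{I}}
\def\bM{\mathbf{M}}
\def\bP{\mathbf{P}}
\def\bW{\mathbf{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A one-step proof of the constant trace property\\
in polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of a theorem of Mai, Lasserre, Magron and Wang:
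if a polynomial optimization problem has a ball constraint, then a change of
basis gives each of its moment relaxations the constant trace property (CTP).
Earlier constructive proofs first establish a closed-form partition of unity
for the ball and then perturb it to include the other constraints. We write
down all the multipliers at once and check one inequality between
coefficients. The same inequality yields Slater's condition, diagonal changes
of basis for boxes, annuli and simplices, and CTP under correlative sparsity.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

This note concerns a structural fact behind the use of first-order methods in
polynomial optimization. Several such methods for semidefinite programs (SDPs)
rely on all feasible matrices having the same trace \cite{HR,YTFUC}. This is
called the constant trace property (CTP). Consider the polynomial optimization
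problem (POP)
\begin{equation}\label{eq:pop}
 \inf_{\x\in\R^n}\{f(\x)\,:\ g_i(\x)\ge0,\ i\in[m],\quad h_j(\x)=0,\ j\in[l]\},
\end{equation}
where $[m]:=\{1,\dots,m\}$. The main theorem of Mai, Lasserre, Magron and Wang
\cite[Theorem 3.5]{MLMW} states that if some $g_i$ equals $R-\|\x\|_2^2$ with
$R>0$, then at every relaxation order each positive constant can be written as
\begin{equation}\label{eq:goal}
 \sigma_0+\sigma_1g_1+\dots+\sigma_mg_m,
\end{equation}
where \emph{every} multiplier $\sigma_i$ has a positive definite Gram matrix
of the size prescribed by that order. It follows that every moment relaxation
has CTP after a change of basis.

\paragraph{Proofs from a closed-form identity.}
The proof in \cite{MLMW} has two stages. The first treats the ball alone, by
the identity \cite[Lemma 3.4]{MLMW}
\begin{equation}\label{eq:old}
 (R+1)^k=(1+\|\x\|_2^2)^k
 +(R-\|\x\|_2^2)\sum_{j=0}^{k-1}(R+1)^j(1+\|\x\|_2^2)^{k-1-j},
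\end{equation}
whose two multipliers are expanded to see that their Gram matrices are
positive definite. The second perturbs this identity, giving the other
constraints a weight that is small relative to the first Gram matrix. The
noncommutative version \cite[Theorem 3.6]{MBM} follows the same plan. The most
recent treatment we know, by Henrion, Ibrahim and Magron
\cite[Theorem 3.7]{HIM}, obtains an optimal identity for the ball by adding up
geometric sums and applying the multinomial formula. They require only
$\sigma_0$ to have a positive definite Gram matrix, so a second stage is again
needed to reach \eqref{eq:goal}. A further identity for the ball is the
generalized Pell equation of Lasserre and Xu \cite{LX}.

\paragraph{Proofs by duality.}
One can instead bound the pseudo-moments by induction on the degree, as do Josz
and Henrion \cite[Lemma 3]{JH} and Tacchi \cite[Lemma 5]{T}. The multipliers
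then exist by SDP duality \cite[Lemma 2]{JH}, or by separation and the calculus
of relative interiors as in \cite[Proposition 3.2]{HIM}. This route does not
exhibit them.

\paragraph{Contribution.}
Our starting point is that $\sigma_0$ need not be known in closed form. It can
be defined as a remainder, provided that this remainder has a Gram matrix with
a large diagonal. A multiplier for the ball whose coefficients decrease
geometrically with the degree makes that diagonal as large as we wish.
\begin{enumerate}
\item In Section \ref{sec:main} we prove \cite[Theorem 3.5]{MLMW} in full from
the single inequality \eqref{eq:key}. The proof has no preliminary stage for
the ball alone, and it uses no summation formula, multinomial expansion,
induction or duality.
\item The same computation gives Slater's condition
(Corollary \ref{cor:slater}), for which \cite[Corollary 3.6]{MLMW} needs an
additional result of Marshall.
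\item In Sections \ref{sec:special} and \ref{sec:cs} we deduce CTP for two
special classes, which have separate constructions in \cite{MLMW}, and for
sparse POPs.
\end{enumerate}
These statements are due to \cite{MLMW}; our contribution is the proof. Two of
its ingredients also come from \cite{MLMW}: collecting the other constraints in
one symmetric matrix $\bW$, and passing from \eqref{eq:goal} to CTP by matrix
square roots. Using the ball to compare $x_j^2\x^{2\beta}$ with $\x^{2\beta}$
is the idea behind the inductions in \cite{JH,T}. Our multiplier can be read as
a weighted sum of these comparisons, with enough slack to absorb $\bW$.

\section{Notation and preliminary results}

We follow the notation of \cite{MLMW}. Let $\N^n_d$ be the set of
$\alpha\in\N^n$ with $|\alpha|:=\alpha_1+\dots+\alpha_n\le d$, and let
$\bv_d:=(\x^\alpha)_{\alpha\in\N^n_d}$. For a polynomial $q$ put
$\lceil q\rceil:=\lceil\deg(q)/2\rceil$, and let $k_{\min}$ be the largest of
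the numbers $\lceil f\rceil$, $\lceil g_i\rceil$, $\lceil h_j\rceil$. We write
$g:=\{g_i\}_{i\in[m]}$ and $g_0:=1$. Once an order $k\ge k_{\min}$ is fixed,
$k_i:=k-\lceil g_i\rceil$. Identity matrices are denoted by $\bI$. The spectral
norm of a symmetric matrix $\bW$ is $\|\bW\|$, so that
$\bW\preceq\|\bW\|\,\bI$. For $T\subseteq[n]$, let $\x(T):=(x_j)_{j\in T}$.

\paragraph{Gram matrix.}
A Gram matrix of a polynomial $q$ of degree at most $2d$ is a real symmetric
matrix $\bW$, possibly indefinite, with $q=\bv_d^\top\bW\bv_d$. One always
exists, because each monomial of $q$ is a product of two entries of $\bv_d$.

\paragraph{Quadratic module.}
The polynomials \eqref{eq:goal} of order $k$ form the set
\[
 Q_k^\circ(g):=\Big\{\sum_{i=0}^m g_i\,\bv_{k_i}^\top\bG_i\bv_{k_i}\ :\
 \bG_0,\dots,\bG_m\succ0\Big\}.
\]
The sum-of-squares (SOS) relaxation of order $k$ maximizes $\xi$ such that
$f-\xi$ is a sum of this form with $\bG_i\succeq0$, plus a combination of the
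$h_j$ with polynomial coefficients of bounded degree. It satisfies
\emph{Slater's condition} if it has a feasible point with all $\bG_i\succ0$.

\paragraph{Moment and localizing matrices.}
For a real vector $\y=(y_\alpha)_{\alpha\in\N^n_{2k}}$, let $L_\y$ be the linear
functional with $L_\y(\x^\alpha)=y_\alpha$. Applying it entrywise, set
$\bM_d(q\y):=L_\y(q\,\bv_d\bv_d^\top)$. By linearity,
\begin{equation}\label{eq:riesz}
 \trace\big(\bG\,\bM_d(q\y)\big)=L_\y(q\,\bv_d^\top\bG\bv_d).
\end{equation}

\section{Establishing CTP for dense POPs}

We recall the definition of CTP, prove the main theorem, and then specialize the
construction to two classes of constraints.

\subsection{The definition of CTP}

Let $\bD_k(\y):=\diag(\bM_{k_0}(g_0\y),\dots,\bM_{k_m}(g_m\y))$. The moment
relaxation of order $k$ minimizes $L_\y(f)$ subject to $\bD_k(\y)\succeq0$ and
\begin{equation}\label{eq:affine}
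 y_{\mathbf 0}=1,\qquad \bM_{k-\lceil h_j\rceil}(h_j\y)=0,\quad j\in[l].
\end{equation}

\begin{definition}[{\cite[Definition 3.1]{MLMW}}]\label{def:ctp}
POP \eqref{eq:pop} has CTP if for each $k\ge k_{\min}$ there are $a_k>0$ and
$\bP_k\succ0$, block diagonal with the same block sizes as $\bD_k(\y)$, such
that $\trace(\bP_k\bD_k(\y)\bP_k)=a_k$ for all $\y$ satisfying
\eqref{eq:affine}.
\end{definition}

\subsection{A ball constraint implies CTP}\label{sec:main}

\begin{theorem}[{\cite[Theorem 3.5]{MLMW}}]\label{thm:main}
Let $R>0$ and suppose that $g$ contains $R-\|\x\|_2^2$. Then
$\R^{>0}\subseteq Q_k^\circ(g)$ for every $k\ge k_{\min}$, and POP
\eqref{eq:pop} has CTP.
\end{theorem}

\begin{proof}
Say $g_m=R-\|\x\|_2^2$, and fix $k\ge k_{\min}$. Let $\bW$ be a Gram matrix of
$\sum_{i\in[m-1]}g_i\,\bv_{k_i}^\top\bv_{k_i}$ in the basis $\bv_k$, and take
any $t\ge R+1+\|\bW\|$. Put
\begin{equation}\label{eq:sigma}
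 \sigma:=\sum_{|\beta|<k}t^{k-|\beta|}\x^{2\beta},
\end{equation}
and define numbers $c_\alpha$ by
\[
 t^{k+1}-g_m\sigma=\big(t^{k+1}+\|\x\|_2^2\,\sigma\big)-R\sigma
 =\sum_{|\alpha|\le k}c_\alpha\x^{2\alpha}.
\]
Each $\x^{2\alpha}$ is either $1$ or some $x_j^2\x^{2\beta}$ with
$|\beta|=|\alpha|-1$, so its coefficient in the bracket is at least
$t^{k+1-|\alpha|}$. Hence
\begin{equation}\label{eq:key}
 c_\alpha\ \ge\ (t-R)\,t^{k-|\alpha|}\ \ge\ t-R .
\end{equation}
By the choice of $t$, the matrices
\[
 \bG_0:=\diag(c_\alpha)_{|\alpha|\le k}-\bW,\qquad
 \bG_i:=\bI\ \ (i\in[m-1]),\qquad
 \bG_m:=\diag(t^{k-|\beta|})_{|\beta|<k}
\]
are all $\succeq\bI$, and by construction
\begin{equation}\label{eq:cert}
 t^{k+1}=\sum_{i=0}^m g_i\,\bv_{k_i}^\top\bG_i\bv_{k_i}.
\end{equation}
Multiplying by positive scalars gives $\R^{>0}\subseteq Q_k^\circ(g)$. With
$\bP_k:=\diag(\bG_0^{1/2},\dots,\bG_m^{1/2})$, equations \eqref{eq:riesz} and
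\eqref{eq:cert} give, for every $\y$,
\begin{equation}\label{eq:trace}
 \trace(\bP_k\bD_k(\y)\bP_k)
 =\sum_{i=0}^m\trace\big(\bG_i\bM_{k_i}(g_i\y)\big)=t^{k+1}y_{\mathbf 0}.
\end{equation}
So CTP holds with $a_k=t^{k+1}$.
\end{proof}

\begin{example}
Let $n=1$, $g_1=x$, $g_2=1-x^2$ and $k=2$. The polynomial $x(1+x^2)$ has a
tridiagonal Gram matrix of norm $1/\sqrt2$, so we may take $t=3$. Then
$\sigma=9+3x^2$ and $(c_0,c_1,c_2)=(18,6,3)$, and \eqref{eq:cert} reads
\[
 27=(18-x+6x^2-x^3+3x^4)+x\,(1+x^2)+(1-x^2)(9+3x^2).
\]
\end{example}

The estimate of $\bG_0$ uses nothing about $\bW$ except its norm. We can
therefore put the objective function into $\bW$ as well.

\begin{corollary}[{cf.\ \cite[Corollary 3.6]{MLMW}}]\label{cor:slater}
Under the hypothesis of Theorem \ref{thm:main}, for each $k\ge k_{\min}$ there
is $a>0$ with $f+a\in Q_k^\circ(g)$. In particular, every SOS relaxation of POP
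\eqref{eq:pop} satisfies Slater's condition.
\end{corollary}

\begin{proof}
In the proof of Theorem \ref{thm:main}, take for $\bW$ a Gram matrix of
$\sum_{i\in[m-1]}g_i\,\bv_{k_i}^\top\bv_{k_i}-f$. Again all $\bG_i\succeq\bI$,
and the left side of \eqref{eq:cert} becomes $f+t^{k+1}$. Thus $\xi=-t^{k+1}$,
with these $\bG_i$ and zero multipliers for the $h_j$, is strictly feasible.
\end{proof}

\begin{remark}
The weights in \eqref{eq:sigma} come from a dilation. In the variables
$\mathbf z=\x/\sqrt t$ we have $g_m=t\,(R/t-\|\mathbf z\|_2^2)$ and
$\sigma=t^k\,\bv_{k-1}(\mathbf z)^\top\bv_{k-1}(\mathbf z)$. So the ball
constraint also receives a multiple of the identity matrix, in coordinates in
which the ball is small.
\end{remark}

\begin{remark}\label{rem:size}
The construction does not minimize the trace. For the unit ball alone it gives
$a_k=2^{k+1}$ with $t=2$, whereas the least constant compatible with
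$\bG_0\succeq\bI$ is $k+1$ \cite[Theorem 3.7 and Proposition 3.9]{HIM}.
\end{remark}

\subsection{Special classes with a diagonal change of basis}\label{sec:special}

The linear program of \cite[Section 3.3]{MLMW} looks for a representation
\eqref{eq:cert} of a constant with \emph{diagonal} matrices $\bG_i\succeq\bI$.
Our matrices are already $\succeq\bI$, and they are diagonal whenever $\bW$ is.
This leads to the following form of \cite[Propositions 3.12 and 3.14]{MLMW}.

\begin{proposition}\label{prop:special}
Suppose that one of the following holds.
\begin{enumerate}
\item The family $g$ consists of ball constraints $\overline R-\|\x(T)\|_2^2$
with $\overline R>0$, and of annulus pairs $\|\x(T)\|_2^2-\underline R$,
$\overline R-\|\x(T)\|_2^2$ with $\overline R>\underline R>0$. Each ball or
annulus has its own radii and its own nonempty set $T$, and these sets cover
$[n]$.
\item One has $g_m=R-\|\x\|_2^2$ with $R>0$, the sum $g_1+\dots+g_{m-1}$ is a
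constant $L$, and $\lceil g_1\rceil=\dots=\lceil g_{m-1}\rceil$.
\end{enumerate}
Then for each $k\ge k_{\min}$, identity \eqref{eq:cert} holds for some $t>0$
and some diagonal matrices $\bG_i\succeq\bI$. Hence POP \eqref{eq:pop} has CTP
with $\bP_k$ diagonal.
\end{proposition}

The first case includes boxes and annuli, and the second includes the simplex
with a redundant ball constraint. Appendix \ref{app:special} contains the
verification.

\section{Establishing CTP for POPs with correlative sparsity}\label{sec:cs}

Suppose that the variables are covered by cliques $I_1,\dots,I_p\subseteq[n]$,
and that $[m]$ is partitioned into $J_1,\dots,J_p$ with $g_i\in\R[\x(I_j)]$ for
$i\in J_j$. Suppose also that the terms of $f$ can be grouped as
$f=f_1+\dots+f_p$ with $f_j\in\R[\x(I_j)]$. Put $g_{J_j}:=\{g_i\}_{i\in J_j}$.
Define $Q_k^\circ(g_{J_j})$ and $\bD_k(\y,I_j)$ as in the dense case, using only
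the variables $\x(I_j)$ and the constraints $g_{J_j}$. The sparse moment
relaxation imposes $\bD_k(\y,I_j)\succeq0$ for each $j$, and CTP is required
clique by clique.

\begin{corollary}[{\cite[Theorem 4.2 and Corollary 4.3]{MLMW}}]
Suppose that each $g_{J_j}$ contains $R_j-\|\x(I_j)\|_2^2$ for some $R_j>0$,
and let $k\ge k_{\min}$. Then for each $j\in[p]$ one has
$\R^{>0}\subseteq Q_k^\circ(g_{J_j})$, and there are $a_k^{(j)}>0$ and a block
diagonal $\bP_k^{(j)}\succ0$ such that
\[
 \trace\big(\bP_k^{(j)}\bD_k(\y,I_j)\bP_k^{(j)}\big)=a_k^{(j)}
 \quad\text{whenever } y_{\mathbf 0}=1 .
\]
Moreover $f+a\in\sum_{j\in[p]}Q_k^\circ(g_{J_j})$ for some $a>0$, so the sparse
SOS relaxation satisfies Slater's condition.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} and Corollary \ref{cor:slater} to the POP in the
variables $\x(I_j)$ with objective $f_j$, inequality constraints $g_{J_j}$ and
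no equality constraints. For the last claim, add the $p$ resulting
representations.
\end{proof}

\section{Conclusion}

CTP for ball-constrained POPs follows from one multiplier, \eqref{eq:sigma},
and one inequality, \eqref{eq:key}. The other constraints affect the multiplier
only through the number $\|\bW\|$. The gain is in the proof, and we claim no
numerical advantage: when a small trace matters, the linear programs of
\cite{MLMW} and the identities of \cite{HIM} remain the appropriate tools
(Remark \ref{rem:size}).

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:special}}\label{app:special}

\begin{proof}
1. Let $\delta_i:=2$ if $g_i$ is the outer constraint of an annulus, and
$\delta_i:=1$ otherwise. Put $b:=\sum_{i\in[m]}\delta_ig_i$. An annulus
contributes $2\overline R-\underline R-\|\x(T)\|_2^2$ to $b$. Since the sets
$T$ cover $[n]$, we get $b=R-\sum_{j\in[n]}w_jx_j^2$ with $R>0$ and all
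$w_j\ge1$. Take $t:=R+1$ and $\sigma$ as in \eqref{eq:sigma}. Then
\[
 t^{k+1}-b\,\sigma=\big(t^{k+1}-(R-\|\x\|_2^2)\sigma\big)
 +\sum_{j\in[n]}(w_j-1)x_j^2\,\sigma
\]
is a combination of the monomials $\x^{2\alpha}$, $|\alpha|\le k$, and by
\eqref{eq:key} each of them has coefficient at least $1$. Let $\bG_0$ be the
diagonal matrix of these coefficients, and let
$\bG_i:=\delta_i\diag(t^{k-|\beta|})_{|\beta|<k}$ for $i\in[m]$. These matrices
are $\succeq\bI$ and satisfy \eqref{eq:cert}.

2. Here $\sum_{i\in[m-1]}g_i\,\bv_{k_i}^\top\bv_{k_i}
=L\sum_{|\alpha|\le k_1}\x^{2\alpha}$. So in the proof of Theorem
\ref{thm:main} we may take $\bW$ diagonal, and then every $\bG_i$ is diagonal.

In both cases CTP follows from \eqref{eq:cert} by the computation
\eqref{eq:trace}.
\end{proof}

\end{document}
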